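\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,url,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\ALP}{A^*_{\mathrm{LP}}}

\begin{document}

\title{A Short Proof of the Makespan and Accuracy Guarantees for Offloading Inference Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Edge Device (ED) holds $n$ inference jobs and $m$ models with accuracies $a_1\le\dots\le a_m$, and it may offload jobs to an Edge Server (ES) whose model has accuracy $a_{m+1}\ge a_m$. Suppose that some schedule has makespan at most $T$, and let $A^*$ be the largest total accuracy of such a schedule. Fresa and Champati showed that a schedule with makespan at most $2T$ and total accuracy at least $A^*-2(a_{m+1}-a_1)$ can be computed in polynomial time. Their algorithm, AMR$^2$, rounds a vertex of a linear program by solving a second, integer program. We prove this guarantee without linear programming or rounding, using a different algorithm. Adding the time constraints of the ED and the ES leaves one knapsack constraint of capacity $2T$, for which a classical greedy loop suffices. The analysis rests on a single invariant. It bounds the accuracy loss by $a_{m+1}-a_1$, the sum of the two loads by $2T$, and the number of operations by $O(nm(m+\log n))$. We also give a condensed proof of the original bounds for AMR$^2$ itself, with its integer program solved exactly.
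\end{abstract}

\section{Introduction}\label{sec:intro}
An Edge Device (ED) that performs Machine Learning (ML) inference can process a data sample on one of several small local models, or send it to a more accurate model on an Edge Server (ES). Accuracy usually costs time, and so a deadline couples the choices made for different samples. Fresa and Champati~\cite{FC21} captured this in the following problem: \textit{assign each of $n$ jobs to one of $m$ models on the ED or to the model on the ES, so that both machines finish by time $T$ and the sum of the accuracies is as large as possible.}

Let $\Delta$ be the difference in accuracy between the ES model, which is assumed to be the most accurate, and the least accurate model. The main result of~\cite[Theorems 1 and 2]{FC21} is that, for every feasible instance, a schedule with makespan at most $2T$ and total accuracy at most $2\Delta$ below the optimum can be computed efficiently; the stated runtime is $O(n^3(m+1)^3)$. The loss is at most $\Delta$ if no job needs more than $T$ on the ES~\cite[Corollary 1]{FC21}.

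The difficulty in that proof comes from having two time constraints. The algorithm, AMR$^2$, computes an optimal vertex of a Linear Programming (LP) relaxation. A counting argument shows that at most two jobs are split, a second integer program places these jobs, and its outcomes are analyzed case by case. Our observation is that the two constraints need not be kept apart. A schedule with makespan at most $T$ does at most $2T$ work in total, and a schedule that does at most $2T$ work has makespan at most $2T$. It is therefore enough to control the total work, and then the ES is just one more model.

This note contributes the following.
\begin{itemize}
\item We reprove the result of~\cite{FC21} using Accuracy Maximization using Greedy Reassignment (AMGR). It offloads all jobs, and then moves them to faster models at the least cost in accuracy per unit of time saved, until the total work is at most $2T$. The proof is one induction and one summation, and it invokes no outside result.
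\item Nothing is lost in the guarantee. On every feasible instance, AMGR takes $O(nm(m+\log n))$ arithmetic operations, has makespan at most $2T$, and loses at most $\Delta$, with no condition on the ES times. The accuracy bound also holds against the LP optimum, and in that form it is tight.
\item The theorems of~\cite{FC21} are worded as statements about AMR$^2$. We prove them in that wording too, with its integer program solved exactly. This part condenses the original argument and is independent of the new one.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the notation. AMGR is described in Section~\ref{sec:algo} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:amr} treats AMR$^2$, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
We begin with the offloading problem and then turn to the classical techniques, including those that we borrow.

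\subsection{Offloading and ML Inference Jobs}
The problem and the guarantee are due to~\cite{FC21}, of which later versions appeared as~\cite{FC22,FC23}. To our recollection, the later work reduces the loss to $\Delta$ by rounding the same two split jobs differently, so we claim no priority for this constant. All numbered references below are to~\cite{FC21}. Ben Sada et al.~\cite{BenSada24} study a variant in which the summed time and the energy are constrained, and they treat it with a genetic algorithm.

\subsection{Job Scheduling}
For $m=1$ the problem is a generalized assignment problem on two machines. There, Shmoys and Tardos~\cite{ST93} obtain makespan $2T$ with no loss in the objective, by rounding an LP solution through a bipartite matching. Angel, Bampis and Kononov~\cite{ABK01} obtain makespan $(1+\varepsilon)T$ with no loss, in time $O(n^3/\varepsilon^2)$ for two machines. Schemes that discretize the times and run a dynamic program over pairs of loads can also be adapted to several models. Thus we do not claim the best trade-off between makespan and accuracy. Our point is that the result of~\cite{FC21} needs no LP, matching, discretization or dynamic program.

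Both of our ingredients are classical. A sum of constraints is a surrogate constraint in the sense of Glover~\cite{Glover75}, and it is well known that the makespan and the total work on $K$ machines differ by a factor of at most $K$. What remains after summing is a multiple-choice knapsack problem~\cite{SZ79,Zemel80}. Our loop is the usual incremental-efficiency greedy rule for that problem~\cite[Ch.~11]{KPP04}, run from the most profitable end. Its invariant is the Lagrange multiplier argument of Everett~\cite{Everett63}, as used in the marginal analysis of Fox~\cite{Fox66}. Merging several resources before such a greedy step has also been used as a heuristic~\cite{Akbar06}. Our contribution is to notice that these ingredients alone yield the whole guarantee of~\cite{FC21}.

\section{System Model}\label{sec:model}
We use the model of~\cite{FC21}, with job set $J=\{1,\dots,n\}$.

\subsection{ML Models, Accuracies and Times}
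The models are indexed by $M=\{1,\dots,m+1\}$. The first $m$ run on the ED and the last runs on the ES. Their accuracies satisfy $0\le a_1\le\dots\le a_{m+1}\le1$, and $\Delta=a_{m+1}-a_1$. Job $j$ takes time $p_{ij}\ge0$ on model $i$. For $i=m+1$ this includes the communication time.

\subsection{Optimization Problem}
A \textit{schedule} is a map $\sigma:J\to M$. Its \textit{total accuracy} and \textit{total work} are
\[
A(\sigma)=\sum_{j\in J}a_{\sigma(j)},\qquad W(\sigma)=\sum_{j\in J}p_{\sigma(j)j}.
\]
The \textit{load} of a machine (the ED or the ES) is the part of $W(\sigma)$ contributed by the jobs on that machine, and the \textit{makespan} is the larger of the two loads. Given $T>0$, problem $\Prob$ is to maximize $A(\sigma)$ over the schedules with makespan at most $T$. When $\Prob$ is feasible, we fix an optimal schedule $\sigma^*$ and put $A^*=A(\sigma^*)$.

\section{Accuracy Maximization using Greedy Reassignment (AMGR)}\label{sec:algo}
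We first merge the two time constraints and then state the algorithm.

\subsection{A Single Constraint}
Each of the two loads of $\sigma^*$ is at most $T$, so
\begin{equation}\label{eq:pool}
W(\sigma^*)\le 2T.
\end{equation}
The makespan of a schedule never exceeds its total work. Hence we look for an accurate schedule with $W(\sigma)\le2T$.

\subsection{AMGR Description}
Given $\sigma$, a \textit{move} reassigns one job $j$ to a strictly faster model $i$, that is, one with $p_{ij}<p_{\sigma(j)j}$. The \textit{rate} of the move is the accuracy lost per unit of time saved,
\[
\frac{a_{\sigma(j)}-a_i}{p_{\sigma(j)j}-p_{ij}}.
\]
AMGR is given in Algorithm~\ref{alg:amgr}. Ties are broken arbitrarily. We write $\sigma^\dagger$ for the output and put $A^\dagger=A(\sigma^\dagger)$.

\begin{algorithm}[ht]
\caption{AMGR}\label{alg:amgr}
\begin{algorithmic}[1]
\STATE Set $\sigma(j)=m+1$ for all $j\in J$.
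\WHILE{$W(\sigma)>2T$}
\STATE Make a move of smallest rate.
\ENDWHILE
\STATE \textbf{Output}: $\sigma$
\end{algorithmic}
\end{algorithm}

\subsubsection*{Computational complexity}
Keep $W(\sigma)$ as a running sum, and keep the best move of each job, if it has one, in a heap. The setup takes $O(nm)$ operations. A move changes the entry of only the moved job, which is updated in $O(m+\log n)$ operations. By Theorem~\ref{thm:makespan} below there are at most $nm$ moves, so AMGR uses $O(nm(m+\log n))$ arithmetic operations and comparisons.

\section{Analysis of AMGR}\label{sec:analysis}
We show that on feasible instances AMGR has makespan at most $2T$ and loses at most $\Delta$. The invariant is that, at some common price $\lambda$ per unit of time, every job $j$ is on a model that maximizes $a_i-\lambda p_{ij}$.

\begin{lemma}\label{lem:price}
For every schedule $\sigma$ visited by AMGR there is a $\lambda\ge0$ such that, for all $i\in M$ and $j\in J$,
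\begin{equation}\label{eq:price}
a_{\sigma(j)}-a_i\ \ge\ \lambda\,(p_{\sigma(j)j}-p_{ij}).
\end{equation}
\end{lemma}
\begin{proof}
For the initial schedule take $\lambda=0$. Suppose that \eqref{eq:price} holds and that the next move has rate $\mu$. Applied to this move, \eqref{eq:price} gives $\mu\ge\lambda$. Now \eqref{eq:price} stays true when $\lambda$ is raised to $\mu$: if $p_{ij}<p_{\sigma(j)j}$, because $\mu$ is the smallest rate, and otherwise because the right side does not increase. Thus every job $j$ is on a model that maximizes $a_i-\mu p_{ij}$. A move of rate $\mu$ leaves this quantity unchanged, so the new schedule satisfies \eqref{eq:price} with $\mu$.
\end{proof}

\begin{theorem}\label{thm:makespan}
If $\Prob$ is feasible, then AMGR stops after at most $nm$ moves with $W(\sigma^\dagger)\le2T$. In particular, its makespan is at most $2T$.
\end{theorem}
\begin{proof}
While $W(\sigma)>2T$, \eqref{eq:pool} shows that some job is faster under $\sigma^*$ than under $\sigma$, so a move exists. A job never returns to a model, so it moves at most $m$ times. Hence the loop ends, and it ends with $W(\sigma)\le 2T$.
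\end{proof}

\begin{theorem}\label{thm:accuracy}
If $\Prob$ is feasible, then $A^*\le A^\dagger+\Delta$.
\end{theorem}
\begin{proof}
If no move is made, then $A^\dagger=na_{m+1}\ge A^*$. Otherwise let $\sigma$ be the schedule just before the last move, so that $W(\sigma)>2T\ge W(\sigma^*)$. Taking $i=\sigma^*(j)$ in \eqref{eq:price} and summing over $j$, we get
\[
A(\sigma)-A^*\ \ge\ \lambda\,\bigl(W(\sigma)-W(\sigma^*)\bigr)\ \ge\ 0.
\]
The last move affects one job, so $A^\dagger\ge A(\sigma)-\Delta\ge A^*-\Delta$.
\end{proof}

This completes the proof of the main result. The analysis in~\cite{FC21} also bounds the loss against the \textit{LP-relaxation} of $\Prob$, which maximizes $\sum_{i,j}a_ix_{ij}$ subject to $x_{ij}\ge0$, $\sum_ix_{ij}=1$ for all $j$, and
\[
\sum_{j}\sum_{i\le m}p_{ij}x_{ij}\le T,\qquad \sum_jp_{(m+1)j}\,x_{(m+1)j}\le T.
\]
Its optimal value $\ALP$ is at least $A^*$. Our argument covers this benchmark as well.

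\begin{corollary}\label{cor:lp}
If the LP-relaxation is feasible, then AMGR stops after at most $nm$ moves with $W(\sigma^\dagger)\le2T$ and $\ALP\le A^\dagger+\Delta$.
\end{corollary}
\begin{proof}
Let $x$ be an optimal solution, and let $\sigma$ be a visited schedule with $W(\sigma)>2T$. Then
\[
\sum_{i,j}x_{ij}\,(p_{\sigma(j)j}-p_{ij})\ \ge\ W(\sigma)-2T\ >\ 0.
\]
So a move exists, and summing \eqref{eq:price} with weights $x_{ij}$ gives $A(\sigma)\ge\ALP$. Since also $na_{m+1}\ge\ALP$, the two proofs above conclude as before.
\end{proof}

\textbf{\textit{Remark:}} No algorithm with makespan at most $2T$ can replace $\Delta$ in Corollary~\ref{cor:lp} by $c\Delta$ for a constant $c<1$. Take $n=1$, $m=2$, $a_1<a_2=a_3$, $p_{11}=0$ and $p_{21}=p_{31}=2T+\varepsilon$ with $\varepsilon>0$. The only schedule with makespan at most $2T$ has accuracy $a_1$. The relaxation can place a fraction $T/(2T+\varepsilon)$ of the job on each of models $2$ and $3$, so $\ALP\to a_1+\Delta$ as $\varepsilon\to0$.

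\section{The Bounds for AMR$^2$}\label{sec:amr}
For completeness, we prove the bounds of~\cite{FC21} for the original algorithm. The counting step is the one in~\cite{FC21}, where it is credited to Potts~\cite{Potts85}. We only remove the case analysis.

AMR$^2$ computes a basic optimal solution $x$ of the LP-relaxation. Let $F$ be the set of jobs that $x$ splits between two or more models. The other jobs keep their models. The jobs in $F$ are assigned by an optimal solution of the \textit{subproblem}, which is $\Prob$ with job set $F$ and the same $T$.\footnote{An exact solution is what~\cite[Lemma 2]{FC21} asserts, and trying the at most $(m+1)^2$ assignments finds one. As printed, lines 6--9 of~\cite[Algorithm 2]{FC21} do not check that the offloaded job fits on the ES. For $m=1$, $T=2$, $p_{11}=p_{12}=p_{21}=1$ and $p_{22}=10$, they offload job $2$.}

\begin{theorem}\label{thm:amr}
If $\Prob$ is feasible, then AMR$^2$, with its subproblem solved exactly, has makespan at most $2T$ and total accuracy at least $\ALP-2\Delta$. If moreover $p_{(m+1)j}\le T$ for all $j$, then its total accuracy is at least $\ALP-\Delta$.
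\end{theorem}
\begin{proof}
The solution $x$ has at least $n+|F|$ positive entries. It has at most $n+2$, since it is basic and the LP has $n+2$ constraints besides nonnegativity. Hence $|F|\le2$. Restricting $\sigma^*$ to $F$ shows that the subproblem is feasible. On either machine, the jobs outside $F$ take at most $T$ and so do the jobs in $F$, which gives makespan at most $2T$. Compared with $x$, only jobs in $F$ can lose accuracy. Each loses at most $\Delta$, and a job placed on the ES loses nothing. Finally, suppose that $F\ne\emptyset$ and all ES times are at most $T$. Then the optimal value of the subproblem is attained with a job on the ES, because moving a job to an empty ES is feasible and does not lower the accuracy. So the total loss is at most $\Delta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Once a makespan of $2T$ is allowed, the ED and the ES can be treated as one machine with budget $2T$. A greedy loop with one invariant then gives, on every feasible instance, a total accuracy at most $a_{m+1}-a_1$ below the optimum. These are worst-case statements, and we have run no experiments. AMGR makes no attempt to balance the two loads, so on typical inputs its makespan may be closer to $2T$ than that of AMR$^2$.

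\end{document}
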